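# A sharp limit for row–column kernel learning with binary matrix predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much can be learned from a matrix-valued predictor by thresholding a sum of functions of its rows and columns. Such rules include linear matrix classifiers and their recently proposed kernel extension, for every kernel and every rank. We consider $d\times d$ sign matrices from two equally likely classes. One class has independent uniform entries. The other follows an arbitrary latent variable model in which every row and column is still uniform. We show that the four-cycle density $\tau$ of the model determines the threshold for these rules. If $d\tau\to0$, every rule built from a fixed number of them has error tending to $1/2$. If $d\tau\to\infty$, two of them, with a quadratic kernel, give vanishing error. The Bayes error vanishes as soon as $d^2\tau\to\infty$. In the range $d^{-2}\ll\tau\ll d^{-1}$, no choice of kernel, rank or sample size therefore removes the approximation error in classification, level set estimation or regression. The lower bound needs no smoothness, degree, norm or margin condition. Its main ingredient is an inverse Littlewood–Offord theorem for sums of arbitrary row and column functions.

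**Keywords:** Matrix-valued predictors, kernel methods, approximation lower bound, latent variable models, anti-concentration.

## 1 Introduction

The manuscript [1] estimates the conditional probability of a binary label given a matrix $X$ by averaging weighted classifiers. Its error bounds (Theorems 5.1–5.3) contain a statistical term and an approximation term $a_n$, which is assumed to vanish. The basic classifiers are linear, low-rank and sparse; see also [2]. To reach nonlinear boundaries, Section 7 of [1] applies one kernel to the rows and another to the columns. Whatever the kernels and the rank, the fitted function (equation (25) there) has the form

$$f(X)=\sum_{i=1}^d g_i(X_{i:})+\sum_{j=1}^d h_j(X_{:j}).\tag{1}$$

We call (1) a *row–column function*, and allow $g_i$ and $h_j$ to be arbitrary.

The motivation in [1] comes from networks, whose informative features include clustering patterns as well as node degrees. The family (1) does see more than degrees. For example, it contains the number of common neighbors of two nodes. Our goal is to determine how strong a latent pattern must be before any member of the family detects it.

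We answer this for all latent variable models with flat expected degrees, tested against independent uniform signs. For two hidden communities with signal strength $\epsilon$, the threshold is $\epsilon\asymp d^{-1/4}$, although $\epsilon\gg d^{-1/2}$ suffices for the Bayes classifier. For a geometric model of latent dimension $k$, the threshold is $k\asymp d$, although $k\ll d^2$ suffices.

Earlier lower bounds restrict the classifier in other ways. Minsky and Papert [3] treat exact representation by local perceptrons, and Chen et al. [4] treat exact substructure counting by message passing. Our rules may err and need not respect the symmetry of the nodes. Average-case bounds are known when the local functions have disjoint inputs [5, 6, 7], which here would mean using rows only. They are also known for polynomial threshold functions of limited degree in Gaussian problems [8]. In (1), every entry is read twice, the degree is unrestricted, and the two sums may cancel at many scales. We know of no earlier detection lower bound for this family.

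Several ideas in the proofs are borrowed. We use decoupling as in Costello, Tao and Vu [9], the four-point test from direct sum testing [10], the box norm [11], and random splitting of coordinates as in the product test [12]. Signed cycle counts are standard test statistics [13, 14].

**Notation.** A *line* is a row or a column, and $X_\nu$ is the vector of entries on line $\nu$. We write $\mathcal A$ for the family (1) on $\{-1,1\}^{d\times d}$, and $\mathcal D(\xi)=\mathbb E\min(1,\xi^2)$ for the truncated second moment. Moments and norms refer to uniform signs unless another law is indicated. The letters $c,C$ denote positive universal constants, and subscripts indicate dependence on parameters.

## 2 Learning problems

Let $d\ge2$, and let $W(u,v)\in[-1,1]$ be a measurable function on a product of two probability spaces. We assume that $W$ is *balanced*:

$$\int W(u,v)\,du=0\ \text{ for almost every }v,\qquad \int W(u,v)\,dv=0\ \text{ for almost every }u .$$

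Draw independent latent variables $\mathbf u=(u_1,\dots,u_d)$ and $\mathbf v=(v_1,\dots,v_d)$. Given these, draw independent signs $X_{ij}$ with means $W(u_i,v_j)$. Let $P$ be the resulting law of $X$, and let $Q$ be the uniform law. By balance, each line is uniform under $P$.

The label $y$ is uniform on $\{-1,1\}$, with $X\sim P$ when $y=1$ and $X\sim Q$ when $y=-1$. We measure the signal by the four-cycle density

$$\tau=\mathbb E\,\kappa(u,u')^2,\qquad \kappa(u,u')=\int W(u,v)W(u',v)\,dv .$$

This is the sum of the fourth powers of the singular values of $W$, so it is symmetric in rows and columns.

*Classification.* The risk $R(S)$ is the error probability of predicting $y=1$ on the set $S$, and $R^*$ is the Bayes risk. Let $\mathcal R_H$ be the smallest risk of a Boolean function of $H$ indicators $\mathbb 1\{f_k\ge0\}$ with $f_k\in\mathcal A$. The functions may be chosen with full knowledge of $W$.

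**Question 1.** For which $W$ is $\mathcal R_H$ bounded away from $1/2$?

*Level sets and regression.* Let $p(X)=\mathbb P(y=1\mid X)$ and $S_{\rm bayes}(\pi)=\{p\ge\pi\}$. The estimators in [1] are sets $\{f\ge0\}$ with $f\in\mathcal A$, and convex combinations of their indicators.

**Question 2.** Can a rich enough kernel make these estimators consistent whenever the labels are nearly deterministic?

## 3 Limits of row–column kernels

### 3.1 Classification

**Theorem 3.1 (Threshold for row–column classifiers).** *Let $d\ge2$ and let $W$ be balanced.*

*(a) For each $H\ge1$ there is a function $\omega_H$, independent of $d$ and $W$, with $\omega_H(x)\to0$ as $x\to0$, such that*
$$\mathcal R_H\ge\tfrac12-\omega_H(d\tau).$$

*(b) Conversely,*
$$\mathcal R_1\le\tfrac12-c\min(1,d\tau)^2,\qquad \mathcal R_2\le C(d\tau)^{-1/3}.$$
*Both bounds are attained by thresholding $\sum_j q(X_{:j})$ for a single quadratic polynomial $q$.*

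*(c) The Bayes risk satisfies $R^*\le C(d^2\tau)^{-1/2}$.*

Thus $\mathcal R_H\to1/2$ if and only if $d\tau\to0$. The statistic in (b) belongs to the kernel family of [1] with rank one and the kernel $(1+\langle x,x'\rangle)^2$. Higher ranks and richer kernels cannot move this threshold. Part (c) is a routine second moment calculation, included to exhibit the gap.

**Example 1 (Hidden communities).** Let $u,v$ be uniform signs and $W(u,v)=\epsilon uv$. This is the balanced bipartite block model, and $\tau=\epsilon^4$. When $d^{-1/2}\ll\epsilon\ll d^{-1/4}$, we have $R^*\to0$ and $\mathcal R_H\to1/2$ for every fixed $H$.

**Example 2 (Latent geometry).** Let $u,v$ be uniform on the unit sphere of $\mathbb R^k$, and let $W(u,v)=\operatorname{sign}\langle u,v\rangle$. Then $\kappa=\frac2\pi\arcsin\langle u,u'\rangle$, so $4/(\pi^2k)\le\tau\le1/k$. The same separation holds when $d\ll k\ll d^2$.

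Equality of the line distributions gives $\mathbb E_Pf=\mathbb E_Qf$ for every $f\in\mathcal A$. This identity cannot explain (a), since it also holds in the regime of (b). It does affect training. By Jensen's inequality, replacing $f$ by its mean never increases a class-weighted convex surrogate risk. The population hinge risk therefore has a constant minimizer, even when (b) supplies an informative classifier.

### 3.2 Level set estimation and regression

**Corollary 3.2 (Approximation error).** *In the setting of Theorem 3.1, put $\omega=\omega_1(d\tau)$. Let $S=\{f\ge0\}$ with $f\in\mathcal A$, let $\pi\in(0,1)$, and let $\bar p$ be any convex combination of indicators of such sets. Then*

$$R(S)-R^*\ge\tfrac12-\omega-R^*,$$

$$\mathbb P\big(X\in S\,\Delta\,S_{\rm bayes}(\pi)\big)\ge\tfrac12-\omega-\frac{R^*}{\min(\pi,1-\pi)},$$

$$\mathbb E|\bar p(X)-p(X)|\ge\tfrac12-\omega-2R^* .$$

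*For fixed $\pi$, all three lower bounds tend to $1/2$ when $d^{-2}\ll\tau\ll d^{-1}$.*

The bounds hold for every realization of the training sample and any number of aggregated levels. They answer Question 2 negatively. They do not contradict Theorems 5.1–5.3 of [1]. They show that the assumption $a_n\to0$ fails on these models under every kernel extension of the form (1).

## 4 From concentration to comparison

The proof of Theorem 3.1(a) rests on two results. The first describes the row–column functions that concentrate.

**Theorem 4.1 (Inverse Littlewood–Offord theorem).** *For every $\delta>0$ there is $K=K(\delta)$, independent of $d$, with the following property. If $f\in\mathcal A$ and $Q(|f|\le1)\ge\delta$, then $f$ has a representation*

$$f=b+\sum_\nu g_\nu(X_\nu),\qquad b\in\mathbb R,\qquad \sum_\nu\mathcal D(g_\nu)\le K .$$

The representation may have to be changed, because large linear terms can cancel between rows and columns. The theorem shows that, apart from boundedly many exceptional lines, this is the only substantial cancellation.

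The second result compares the two classes once the summands are controlled.

**Theorem 4.2 (Comparison of characteristic functions).** *Fix $K$. Consider any sequence of dimensions and balanced models with $d\tau\to0$, and functions $f=\sum_\nu g_\nu(X_\nu)$ with $\sum_\nu\operatorname{Var}g_\nu\le K$. Then*

$$\mathbb E_Pe^{\mathrm if}-\mathbb E_Qe^{\mathrm if}\to0 .$$

To combine them, we rescale $f$ by a small quantile of $|f|$. Theorem 4.1 then splits $f$ into a part of bounded variance and a bounded expected number of jumps. The jumps may have arbitrary sizes, but rounding them to finitely many quantiles rarely changes the sign of $f$. What remains is a finite list of statistics covered by Theorem 4.2.

## 5 Discussion

The obstruction comes from using one line at a time. The statistic proving Theorem 3.1(c) is a sum of functions of *pairs* of rows. Allowing such terms closes the gap exhibited in Corollary 3.2 for classification.

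Part (a) also holds for $d_1\times d_2$ matrices with $d=\max(d_1,d_2)$, by ignoring unused lines. It covers bipartite networks presented as symmetric adjacency matrices, since these give the same family (1). It does not cover symmetric models with one common set of latent variables. Our argument identifies the threshold but gives no useful rate for $\omega_H$. We also do not determine when a single classifier, as opposed to two, has vanishing risk.

## Appendix A. Preliminaries

We use three facts.

**(E)** *Esseen's inequality* [15]. Let $\xi_k$ be independent, with independent copies $\xi_k'$. For $r\ge1$,
$$\sup_t\mathbb P\Big(\Big|\sum_k\xi_k-t\Big|\le r\Big)\le Cr\Big(\sum_k\mathcal D(\xi_k-\xi_k')\Big)^{-1/2}.$$
If $\xi$ is symmetric, then $\mathcal D(\xi-\xi')\ge\mathcal D(\xi)/2$.

**(H)** *Two-function hypercontractivity* [16, Chapter 10]. Let $x$ be uniform on the cube, and obtain $x'$ by resampling each coordinate independently with probability $1/2$. Then
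$$\mathbb P(x\in E,\ x'\in E')\le\{\mathbb P(x\in E)\,\mathbb P(x\in E')\}^{2/3}.$$

**(O)** Under $Q$, the joint law of any $k$ distinct lines is at most $2^{k^2}$ times the product of their marginal laws. Indeed, it is the product law conditioned on agreement at no more than $k^2$ shared entries.

Given line functions with $\sum_\nu\mathcal D(g_\nu)\le K$, put
$$s_\nu=g_\nu\mathbb 1\{|g_\nu|\le1\},\qquad J_\nu=g_\nu-s_\nu,\qquad Z=\sum_\nu(s_\nu-\mathbb Es_\nu),\qquad \mathcal T=\{\nu:J_\nu\ne0\}.$$
Under $Q$ the rows are independent, and so are the columns. Hence
$$\mathbb EZ^2\le2K,\qquad \mathbb E|\mathcal T|\le K.\tag{2}$$

For a set $I$ of coordinates, write $\chi_I(x)=\prod_{j\in I}x_j$ for the Fourier character.

## Appendix B. Proof of Theorem 4.1

Let $x,z$ be independent uniform sign vectors. For $A\subset[d]$, define
$$\Delta_Ag=g(x)+g(z)-g(x_A,z_{A^c})-g(z_A,x_{A^c}).$$
Write $\Delta g$ when $A$ is uniformly random. This expression vanishes for affine $g$.

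**Lemma B.1.** *For every $g:\{-1,1\}^d\to\mathbb R$,*
$$\beta(g):=\inf_{\ell\ \mathrm{affine}}\mathcal D(g-\ell)\le C\,\mathcal D(\Delta g).$$

*Proof.* Put $\varepsilon=\mathcal D(\Delta g)$, $a=\mathcal D(g)$ and $\rho=\mathbb P(|g|>4)$. If $|g(x)|>4$ and the other three values are at most 1 in modulus, then $|\Delta g|>1$. Since $\mathbb P(|g|>1)\le a$, (H) gives
$$\rho\le\varepsilon+\rho a+2(\rho a)^{2/3}\le\varepsilon+3(\rho a)^{2/3}.$$
Thus $\rho\le2\varepsilon+216a^2$.

Let $\tilde g=g\mathbb 1\{|g|\le4\}$. Then $|\Delta\tilde g|\le16$, and $\Delta\tilde g=\Delta g$ outside an event of probability at most $4\rho$. Therefore
$$\mathbb E(\Delta\tilde g)^2\le256(\varepsilon+4\rho).$$
For fixed $A$, the functions
$$\Delta_A\chi_I=\big(\chi_{I\cap A}(x)-\chi_{I\cap A}(z)\big)\big(\chi_{I\setminus A}(x)-\chi_{I\setminus A}(z)\big)$$
are orthogonal. The second moment is 4 if $A$ splits $I$ and 0 otherwise. A random $A$ splits each $I$ with $|I|\ge2$ with probability at least $1/2$. If $\ell$ is the affine part of $\tilde g$, it follows that $2\|\tilde g-\ell\|_2^2\le\mathbb E(\Delta\tilde g)^2$. Consequently,
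$$\mathcal D(g-\ell)\le\rho+\|\tilde g-\ell\|_2^2\le C_0(\varepsilon+a^2)$$
for a universal $C_0$.

Apply this to $tg$ minus an arbitrary affine function, and take the infimum. We obtain
$$\beta(tg)\le C_0\big(\varepsilon+\beta(tg)^2\big),\qquad 0\le t\le1.\tag{3}$$
The map $t\mapsto\beta(tg)$ vanishes at 0. It is continuous, because $g$ is bounded and $\min(1,s^2)$ is Lipschitz in $s$. If $\varepsilon<1/(4C_0^2)$, then (3) excludes the value $1/(2C_0)$. Hence $\beta(g)<1/(2C_0)$, and (3) gives $\beta(g)\le2C_0\varepsilon$. Otherwise, $\beta(g)\le1\le4C_0^2\varepsilon$. ∎

**Step 1: Extracting the linear terms.** Write $f$ as in (1), and fix a set $A$ of columns. Take two independent uniform matrices, and form the two further matrices obtained by exchanging their columns in $A$. By two applications of Cauchy–Schwarz, all four lie in $\{|f|\le1\}$ with probability at least $\delta^4$.

In the alternating sum of the four values of $f$, the column functions cancel. What remains is $\sum_i\Delta_Ag_i$, a sum of independent symmetric variables. By (E),
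$$\sum_i\mathcal D(\Delta_Ag_i)\le C\delta^{-8}.$$
Average over $A$, apply Lemma B.1, and repeat with rows and columns exchanged. This gives
$$f=b+\sum_{i,j}w_{ij}X_{ij}+\sum_\nu r_\nu(X_\nu),\qquad \sum_\nu\mathcal D(r_\nu)\le K_1(\delta).$$

**Step 2: Controlling the linear terms.** Define $Z$ and $\mathcal T$ from the $r_\nu$ as in Appendix A, and let $p_\nu=Q(\nu\in\mathcal T)$. By (2), there are $B,m$, depending only on $\delta$, such that
$$Q(|f|\le1,\ |Z|\le B,\ |\mathcal T|\le m)\ge\delta/2.$$

For a set $T$ of at most $m$ lines, let $\Lambda_T$ be the sum of $w_{ij}X_{ij}$ over the entries not on these lines. Put $q_T=\sup_tQ(|\Lambda_T-t|\le B+1)$.

On the event $\{|f|\le1,\ |Z|\le B,\ \mathcal T=T\}$, the variable $\Lambda_T$ is within $B+1$ of a function of the entries on the lines of $T$. It is independent of those entries. By (O), this event has probability at most
$$q_T\,Q(T\subset\mathcal T)\le q_T\,2^{m^2}\prod_{\nu\in T}p_\nu .$$
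Summing over $T$ gives $\delta/2\le2^{m^2}e^{K_1}\max_Tq_T$. For a maximizing $T$, (E) implies
$$\sum_{(i,j)\text{ not on }T}\min(1,w_{ij}^2)\le K_2(\delta).$$

Absorb each linear term lying on $T$ into the function of a line of $T$ that contains it. These lines contribute at most $m$ to the sum of truncated moments. Absorb every other linear term into its row. The theorem now follows from
$$\mathcal D\Big(\sum_jw_jx_j\Big)\le\sum_j\min(1,w_j^2),\qquad \mathcal D(\xi+\xi')\le2\mathcal D(\xi)+2\mathcal D(\xi').\qquad∎$$

## Appendix C. Proof of Theorem 4.2

**Lemma C.1.** *Let $x$ be one row of the latent variable model with any number of columns. For every complex function $\phi$,*
$$\mathbb E\big|\mathbb E_P[\phi(x)\mid\mathbf v]-\mathbb E_Q\phi\big|^2\le\tau\operatorname{Var}\phi .$$
*The same holds for a column, conditionally on $\mathbf u$.*

*Proof.* Put $m_I=\mathbb E_P[\chi_I\mid\mathbf v]=\int\prod_{j\in I}W(u,v_j)\,du$. By balance, the $m_I$ are orthogonal, and $m_I=0$ when $|I|=1$. For $|I|\ge2$, we have $\mathbb Em_I^2=\mathbb E\kappa^{|I|}\le\tau$. Expand $\phi$ in characters. ∎

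Given $\mathbf v$, the rows are independent. Let $\phi_i$ be functions of at most $d$ distinct rows, with $|\phi_i|\le B_i$ and $B_i\ge1$. Telescoping the product and applying Lemma C.1 gives
$$\mathbb E\Big|\mathbb E_P\Big[\prod_i\phi_i\,\Big|\,\mathbf v\Big]-\mathbb E_Q\prod_i\phi_i\Big|\le\Big(\prod_iB_i\Big)\Big(d\tau\sum_i\operatorname{Var}\phi_i\Big)^{1/2}.\tag{4}$$

Write $f$ as in (1). Center all summands, and move the linear Fourier part of each row function into the columns. Then each $g_i$ has no constant or linear part. With $\sigma_i=\|g_i\|_2$, we have
$$\sum_i\sigma_i^2\le K,\qquad \sum_j\|h_j\|_2^2\le2K.$$

Fix an integer $L\ge2$ and $\eta\in(0,1/2]$. Let $T=\{i:\sigma_i>\eta\}$, so that $|T|\le K/\eta^2$. Define
$$\phi_i=e^{\mathrm ig_i},\quad \mu_i=\mathbb E_Q\phi_i,\quad \psi_j=e^{\mathrm ih_j},\quad G=\prod_{i\in T}\phi_i,\quad \Psi=\prod_j\psi_j .$$
In Steps 1–3, all sums and products over $i$ range over $i\notin T$. For these rows,
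$$\|\phi_i-1\|_2\le\sigma_i,\qquad |\mu_i|\ge1-\sigma_i^2/2\ge e^{-\sigma_i^2}\ge1/2.$$
We first show that their factors can be replaced by $\mu=\prod_i\mu_i$.

**Step 1: Choosing a partition.** The remainder $e^{\mathrm ig_i}-1-\mathrm ig_i$ has modulus at most $\min(g_i^2/2,2|g_i|)\le|g_i|^{3/2}$. Its $L_{4/3}$ norm is thus at most $\sigma_i^{3/2}$. Its linear part $\lambda_i$ is also the linear part of $\phi_i$. Hölder's inequality and the bound $\|\lambda_i\|_4^4\le3\|\lambda_i\|_2^4$ give $\|\lambda_i\|_2^2\le2\sigma_i^3$.

Assign the columns independently and uniformly to groups $A_1,\dots,A_L$, and put
$$a_{il}=\mathbb E_Q[\phi_i\mid x_{A_l}]/\mu_i,\qquad b_{il}=\mathbb E_Q[\phi_i\mid x_{A_1\cup\dots\cup A_l}],\qquad b_{i0}=\mu_i .$$
A nonempty set $I$ lies within one group with probability $L^{1-|I|}$. The average of $\sum_l\operatorname{Var}a_{il}$ over partitions is therefore at most $4(2\sigma_i^3+\sigma_i^2/L)$. Fix a partition with
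$$\sum_{i,l}\operatorname{Var}a_{il}\le8K(\eta+1/L).\tag{5}$$

**Step 2: Separating the groups.** Let
$$\Phi_l=\prod_i\Big(b_{il}\prod_{l'>l}a_{il'}\Big).$$
Then $\Phi_L=\prod_i\phi_i$ and $\Phi_0=\mu\prod_{i,l}a_{il}$. Fix $l\ge1$, and let $A=A_1\cup\dots\cup A_{l-1}$. Denote the columns in $A$ and its complement by $X^{(1)}$ and $X^{(2)}$. We can write
$$G\Psi(\Phi_l-\Phi_{l-1})=G\,\Gamma\,\alpha(X^{(1)})\,\beta(X^{(2)}),\qquad \Gamma=\prod_ib_{il}-\prod_ib_{i,l-1}a_{il},$$
where $|\alpha|\le1$ and $|\beta|\le e^{KL}$.

Given $\mathbf u$, the two blocks of columns are independent. Let $\tilde X^{(1)},\tilde X^{(2)}$ be conditionally independent copies, generated with fresh column latent variables. For a function $\Theta$ of the two blocks, put
$$\Box\Theta=\Theta(X^{(1)},X^{(2)})\,\overline{\Theta(\tilde X^{(1)},X^{(2)})}\;\Theta(\tilde X^{(1)},\tilde X^{(2)})\,\overline{\Theta(X^{(1)},\tilde X^{(2)})}.$$
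Two applications of Cauchy–Schwarz given $\mathbf u$, followed by Jensen's inequality, show that
$$|\mathbb E_P[G\Gamma\alpha\beta]|^4\le e^{4KL}\,\mathbb E_P[\Box G\cdot\Box\Gamma].$$

Now condition instead on all $2d$ column latent variables, again denoted by $\mathbf v$. The rows become independent. The factors $\Box G$ and $\Box\Gamma$ involve disjoint sets of rows, and $|\Box G|=1$. Hence
$$\mathbb E_P[\Box G\cdot\Box\Gamma]\le\mathbb E\big|\mathbb E_P[\Box\Gamma\mid\mathbf v]\big|\le|\mathbb E_Q\Box\Gamma|+C_K\sqrt{d\tau}.\tag{6}$$
For the last inequality, expand $\Box\Gamma$ into 16 signed products over rows. Each row factor is bounded by $e^{4\sigma_i^2}$ and is within $C\sigma_i$ of 1 in $L_2(Q)$. Thus (4) applies to each product.

To bound $\mathbb E_Q\Box\Gamma$, write
$$b_{i,l-1}a_{il}=1+E_i,\qquad b_{il}=1+E_i+D_i .$$
Both $E_i$ and $D_i$ have $L_2$ norm at most $C\sigma_i$. By the definitions of $a_{il}$ and $b_{il}$, the function $D_i$ has mean zero in either block when the other block is fixed.

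Expand a row factor over the four corners of $\Box$. A term with $D_i$ at one corner has mean zero if either adjacent corner carries the constant 1. Every other term containing $D_i$ has at least three factors from $\{D_i,E_i\}$. Its expectation is $O(\sigma_i^3)$, by Cauchy–Schwarz and the independence of opposite corners.

The 16 row expectations therefore agree up to $O(\sigma_i^3)$. Their products over $i$ agree up to $C_K\sum_i\sigma_i^3\le C_K\eta$. The 16 signs sum to zero, so $|\mathbb E_Q\Box\Gamma|\le C_K\eta$. Summing over $l$ gives
$$|\mathbb E_P[G\Psi(\Phi_L-\Phi_0)]|\le C_{K,L}\big(\eta+\sqrt{d\tau}\big)^{1/4}.\tag{7}$$

**Step 3: Removing the remaining row factors.** Under $Q$, the $a_{il}$ are independent with mean one. By (5),
$$\mathbb E_Q|\Phi_0-\mu|^2\le e^{8K(\eta+1/L)}-1.$$
Expand the square and apply (4) to each product. This shows that the same bound holds under $P$, with an additional $C_{K,L}\sqrt{d\tau}$. Together with (7), it gives
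$$\limsup\big|\mathbb E_Pe^{\mathrm if}-\mu\,\mathbb E_P[G\Psi]\big|\le C_{K,L}\eta^{1/4}+\big(e^{8K(\eta+1/L)}-1\big)^{1/2}.\tag{8}$$
The bound also holds with $Q$ in place of $P$, since $Q$ is the model with $W=0$.

**Step 4: The exceptional rows.** Let $m=|T|$. For $z\in\{-1,1\}^T$, define
$$\rho_j(z)=2^m\,\mathbb E_P[\psi_j\mathbb 1\{X_{Tj}=z\}\mid\mathbf u],\qquad \rho_j^0(z)=\mathbb E_Q[\psi_j\mid X_{Tj}=z].$$
Norms and inner products in this step refer to uniform $z$. The columns are independent given $\mathbf u$, and $G$ is a function of the rows in $T$ with modulus one. Hence
$$\big|\mathbb E_P[G\Psi\mid\mathbf u]-\mathbb E_Q[G\Psi]\big|\le\Big\|\bigotimes_j\rho_j-\bigotimes_j\rho_j^0\Big\|_2 .\tag{9}$$

Put $e_j=\rho_j-\rho_j^0$. Lemma C.1 for columns gives
$$\mathbb E\|e_j\|_2^2\le2^m\tau,\qquad \mathbb E|\langle e_j,1\rangle|^2\le\tau\|h_j\|_2^2 .$$
Also $\|\rho_j^0-1\|_2\le\|h_j\|_2$. Consequently,
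$$V=\sum_j\big(\|e_j\|_2^2+|\langle e_j,\rho_j^0\rangle|\big)$$
satisfies
$$\mathbb EV\le2^md\tau+(1+2^{m/2})\sqrt{2Kd\tau}\to0 .$$

Since $\|\rho_j^0\|_2\le1$, both $\prod_j\|\rho_j\|_2^2$ and $\prod_j\langle\rho_j,\rho_j^0\rangle$ are within $e^{2V}-1$ of $\prod_j\|\rho_j^0\|_2^2$. The right side of (9) therefore tends to zero in probability. The left side is at most 2, so $\mathbb E_P[G\Psi]-\mathbb E_Q[G\Psi]\to0$.

Combine this with (8) for $P$ and for $Q$. Let $\eta\to0$, and then let $L\to\infty$. ∎

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.2

### D.1 Part (a)

Take any sequence with $d\tau\to0$, and any functions $f_1,\dots,f_H\in\mathcal A$ along it. We prove
$$\limsup\big\{P(f_k\ge0\text{ for all }k)-Q(f_k\ge0\text{ for all }k)\big\}\le0.\tag{10}$$
The domain is finite, so the complement of $\{f\ge0\}$ is a set of the same kind. Thus (10) applies to each of the $2^H$ sign patterns, and the total variation distance between the two laws of the pattern tends to zero. Since the sequence is arbitrary, (a) follows.

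**Step 1: Choosing the scale.** Fix $\delta\in(0,1)$, and consider one function $f=f_k$. Adding a small positive constant, we may assume that $f$ never vanishes. Rescale it so that
$$Q(|f|<1)<\delta\le Q(|f|\le1).$$
By Theorem 4.1, with $K=K(\delta)\ge1$ and the notation of Appendix A,
$$f=b+Z+\sum_{\nu\in\mathcal T}J_\nu$$
for some constant $b$. By (2), choose $B,m$, depending only on $\delta$, such that $Q(|Z|>B)+Q(|\mathcal T|>m)\le\delta$.

**Step 2: Rounding the jumps.** Define the finitely supported measure
$$\lambda(E)=\sum_\nu Q(J_\nu\in E\setminus\{0\}),$$
whose total mass is at most $K$. For an integer $M$, its quantiles partition the real line into at most $2M+1$ intervals, called cells. Each cell is a single point or has mass at most $K/M$.

For an atom $t$ of $\lambda$, let $t^+$ be the largest atom in its cell. Put
$$f^+=b+Z+\sum_{\nu\in\mathcal T}J_\nu^+\ \ge\ f .$$
We claim that, for $M$ large enough depending only on $\delta$,
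$$Q(f^+>-\tfrac12,\ f<0)\le3\delta.\tag{11}$$

Discard the events $\{|f|<1\}$, $\{|Z|>B\}$ and $\{|\mathcal T|>m\}$, which have total probability at most $2\delta$. On the rest of the event in (11), the interval $[-1-Z,-\frac12-Z]$ contains a point $t\in\frac12\mathbb Z$ with $|t|\le B+1$. For this point,
$$\sum_{\nu\in\mathcal T}J_\nu\le t-b<\sum_{\nu\in\mathcal T}J_\nu^+ .$$
For fixed $t$, (O) bounds the probability of this event together with $|\mathcal T|=r\le m$ by
$$2^{m^2}\lambda^{\otimes r}\Big\{\sum_{a=1}^rt_a\le t-b<\sum_{a=1}^rt_a^+\Big\}.$$

Round the coordinates one at a time. At some step, $t_a\le s<t_a^+$, where $s$ depends only on the other coordinates. All such $t_a$ lie in the cell containing $s$, and this cell is not a single point. The last display is therefore at most $2^{m^2}rK^r/M$. There are at most $4B+5$ values of $t$ and $m$ positive values of $r$. A large $M$ proves (11).

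**Step 3: Comparing the rounded functions.** Let $N$ be the vector counting the nonzero jumps in each cell, padded to length $2M+1$. Then $f^+$ equals $Z$ plus a function of $N$. Concatenate the vectors $(Z,N)$ for $f_1,\dots,f_H$ into a vector $Y$, whose dimension is fixed along the sequence.

By (2), $Y$ is tight under $Q$. Every fixed linear combination of its coordinates is a row–column function whose summands have bounded total variance. By Theorem 4.2, the difference between the characteristic functions of $Y$ under $P$ and $Q$ tends to zero pointwise. Lévy's continuity theorem, applied along convergent subsequences, shows that the Prokhorov distance between the two laws tends to zero.

Two possible values of $Y$ at distance less than $1/2$ have identical counts. Hence
$$\begin{aligned}
P(f_k\ge0\ \forall k)&\le P(f_k^+\ge0\ \forall k)\\
&\le Q(f_k^+>-\tfrac12\ \forall k)+o(1)\\
&\le Q(f_k\ge0\ \forall k)+3H\delta+o(1),
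\end{aligned}$$
where the last step uses (11). Letting $\delta\to0$ proves (10). ∎

### D.2 Part (b)

Let $m=\lfloor d/2\rfloor$, and define
$$q(x)=m^{-1/2}\sum_{a=1}^mx_{2a-1}x_{2a},\qquad F=d^{-1/2}\sum_jq(X_{:j}).$$
Under $P$, given $\mathbf u$, the variables $q(X_{:j})$ are i.i.d. with mean
$$\bar q=m^{-1/2}\sum_a\kappa(u_{2a-1},u_{2a}).$$
The $\kappa$ terms are independent, centered, bounded by 1, and have variance $\tau$. Thus $\mathbb E\bar q^2=\tau$ and $\mathbb E\bar q^4\le3\tau^2+\tau/m$.

Each column is uniform, so $\mathbb E_Pq^2=1$ and $\mathbb E_Pq^4\le3$. Conditioning on $\mathbf u$ gives
$$\mathbb E_P(F-\sqrt d\,\bar q)^2\le1,\qquad \mathbb E_P(F-\sqrt d\,\bar q)^4\le C.$$
Therefore
$$\mathbb E_QF^2=1,\qquad \mathbb E_PF^2=1+(d-1)\tau,\qquad \mathbb E_PF^4\le C(1+d\tau)^2 .$$

Let $\gamma=\sup_t|P(F\ge t)-Q(F\ge t)|$. Truncating $F^2$ at any $s>0$ gives
$$(d-1)\tau\le2\gamma s+\mathbb E_PF^4/s .$$
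Optimizing over $s$ yields $\gamma\ge c\min(1,d\tau)^2$. This proves the bound on $\mathcal R_1$.

For $\mathcal R_2$, assume $d\tau\ge1$, and predict $y=1$ when $|F|\ge t=(d\tau)^{1/6}$. Under $Q$, the error is at most $t^{-2}$. The variable $\sqrt d\,\bar q$ has variance $d\tau$ and independent summands bounded by $\sqrt3$. By (E), the error under $P$ is at most
$$t^{-2}+P(|\sqrt d\,\bar q|<2t)\le t^{-2}+Ct(d\tau)^{-1/2}\le C(d\tau)^{-1/3}.\qquad∎$$

### D.3 Part (c)

Let $U$ be the average of $X_{ij}X_{ij'}X_{i'j}X_{i'j'}$ over $i<i'$ and $j<j'$. Then $\mathbb E_QU=0$, $\operatorname{Var}_QU\le Cd^{-4}$ and $\mathbb E_PU=\tau$.

Under $P$, two terms with no common line are independent. The proportion of pairs of terms sharing $a$ rows and $b$ columns is $O(d^{-a-b})$. Up to transposition, the expected product of such a pair is bounded as follows.

- For $(a,b)=(1,0)$, it is $\int\big(\int\kappa(u,u')^2du'\big)^2du\le\tau^{3/2}$. This uses $\int\kappa(u,u')^2du'\le\|W\|_{\rm op}^2\le\sqrt\tau$.
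- For $(2,0)$, it is $\mathbb E\kappa^4\le\tau$.
- For $(1,1)$, it is the sum of the sixth powers of the singular values of $W$, which is at most $\tau$.
- For $(2,1)$ it is $\tau$, and for $(2,2)$ it is 1.

Hence $\operatorname{Var}_PU\le C(\tau^{3/2}/d+\tau/d^2+d^{-4})$. Chebyshev's inequality for the rule $\{U\ge\tau/2\}$ proves (c) when $d^2\tau\ge1$. The other case is trivial. ∎

### D.4 Corollary 3.2

The first bound is Theorem 3.1(a). For the second, note that
$$\mathbb P\big(X\in S\,\Delta\,S_{\rm bayes}(\pi)\big)\ge R(S)-R(S_{\rm bayes}(\pi)).$$
Given $X$, the error of $S_{\rm bayes}(\pi)$ is at most $\min(p,1-p)/\min(\pi,1-\pi)$. Thus $R(S_{\rm bayes}(\pi))\le R^*/\min(\pi,1-\pi)$.

Finally, $\mathbb E|\bar p-\mathbb 1\{y=1\}|$ is a convex combination of risks of row–column classifiers, so it is at least $1/2-\omega$. Since
$$\mathbb E|p-\mathbb 1\{y=1\}|=2\,\mathbb E[p(1-p)]\le2R^*,$$
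the triangle inequality gives the third bound. ∎
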